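# Rate optimal estimation of the mean of long memory supOU processes and of the related stochastic volatility model

Claude

*Autonomous unpublished manuscript*

**Summary:** We consider positive supOU processes, integrated supOU processes and the supOU stochastic volatility model. The mean reversion parameter is Gamma distributed and the underlying subordinator is left unspecified. If the autocorrelations decay like $h^{-H}$ with $0<H<1$, the sample mean of $N$ observations has an error of order $N^{-H/(1+H)}$. We show that this is never optimal. The minimax rate for the mean is $N^{-H}$ for $H<1/2$ and $N^{-1/2}$ for $H>1/2$. When only returns are observed, the second rate is obtained up to a logarithmic factor.

*AMS subject classification:* Primary 62M09, 62C20; Secondary 60G51, 62M10.

## 1 Introduction

In a superposition of Ornstein–Uhlenbeck processes, or supOU process, each jump of the driving noise fades at its own random speed $a$:
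$$X_t=\int_0^\infty\!\!\int_{-\infty}^t e^{-a(t-s)}\,\Lambda(da,ds).$$
These processes go back to Barndorff-Nielsen (2001). Barndorff-Nielsen and Stelzer (2013) use positive ones as the volatility in the supOU stochastic volatility (SV) model. If the speeds are Gamma distributed with shape $\alpha_\pi=1+H$, the autocorrelations decay like $h^{-H}$, so there is long memory for $H<1$.

Stelzer, Tosstorff and Wittlinger (2015) treat these models semiparametrically. They estimate the two Gamma parameters together with the mean $\mu$ and the variance $\sigma^2$ of the underlying Lévy process by the generalized method of moments (GMM), without specifying that process further. Curato and Stelzer (2019) prove asymptotic normality of the GMM estimators under conditions that exclude long memory. In the simulations of Stelzer et al., however, the estimates of $\mu$ look normal under long memory too. This raises a question: *how much accuracy does long memory really cost when $\mu$ is estimated in their framework?*

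The known results suggest that the sample mean sets the limit. For Gaussian long memory series its rate cannot be improved (Adenstedt, 1974; Samarov and Taqqu, 1988). For Gaussian and linear long memory series, M-estimators are asymptotically equivalent to it (Beran, 1991; Koul and Surgailis, 1997). For positive supOU processes, Grahovac, Leonenko and Taqqu (2019) show that its error has the exact order $N^{-H/(1+H)}$; see Grahovac, Kevei and Mihalčić (2026) for almost sure bounds. To our knowledge, neither a faster estimator nor a minimax lower bound is available in the semiparametric model.

We prove that the optimal exponent is $\min(H,1/2)$. The sample mean can therefore be beaten by a power of $N$ throughout the long memory range. Root-$N$ estimation of $\mu$ breaks down at $\alpha_\pi=3/2$, whereas long memory already begins at $\alpha_\pi=2$.

The error of the sample mean comes from rare jumps that fade very slowly. Since the jumps are positive, a Laplace transform with a large argument caps their influence. An ordinary empirical Laplace transform is too noisy at such arguments, so we spread the argument over sparse, Cantor-like sets of times and average over many such sets. This creates a bias which depends on the whole unknown Lévy measure. We estimate the bias from ratios of statistics that do not react to shifts of the level.

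Section 2 reviews the models and collects some facts on Laplace transforms. The estimator is constructed and analysed in Section 3, and the matching lower bound is proved in Section 4. Section 5 compares the rates in examples, and Section 6 concludes.

## 2 Review of positive supOU processes

### 2.1 The model and the three observation schemes

For background we refer to Barndorff-Nielsen and Stelzer (2011, 2013). Let
$$\pi(da)=\frac{a^He^{-a/b}}{\Gamma(1+H)\,b^{1+H}}\,da,\quad a>0,\qquad \Pi(da,ds)=\pi(da)\,ds .$$
In the notation of Stelzer et al. (2015), $a=-A$, $b=-B$ and $H=\alpha_\pi-1$. The underlying subordinator has the Laplace exponent
$$\phi(z)=\gamma_0z+\int_0^\infty(1-e^{-zx})\,\nu(dx),\qquad \gamma_0\ge0,\quad \operatorname{Re}z\ge0,$$
with $\mu=\phi'(0)$ and $\sigma^2=\int x^2\nu(dx)$. The Lévy basis $\Lambda$ satisfies
$$\mathbb E\exp\Big(-\int g\,d\Lambda\Big)=\exp\Big(-\int\phi(g)\,d\Pi\Big)\tag{2.1}$$
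for integrable $g$ with $\operatorname{Re}g\ge0$.

For $t=1,\dots,N$ we observe one of the following:

- the supOU process $X_t$;
- the integrated process $V_t=\int_{t-1}^tX_u\,du$;
- the returns $Y_t=\int_{t-1}^t\sqrt{X_u}\,dW_u$, where $W$ is a Brownian motion independent of $\Lambda$.

Given $\Lambda$, the returns are independent and $N(0,V_t)$ distributed. We write $Z_t$ for $X_t$, $V_t$ or $Y_t^2$, respectively. Then $U_t=\mathbb E(Z_t\mid\Lambda)$ is either $X_t$ or $V_t$.

**Assumption 2.1.** Constants $H_0\in(0,1)$ and $M\ge3$ are given. The parameter $\theta=(H,b,\gamma_0,\nu)$ lies in the set $\Theta$ defined by
$$H_0\le H\le M,\qquad M^{-1}\le b\le M,\qquad \mu\le M,\qquad \sigma^2\ge M^{-1},\qquad \int x^4\nu(dx)\le M .$$

Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, are uniform in $\theta\in\Theta$ and $N$. Put
$$r(h)=\int e^{-ah}\,\frac{\pi(da)}a=\frac{(1+bh)^{-H}}{bH},$$
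so that $\mathbb EZ_t=\mu r(0)$. For $h\ge1$ we have $|r^{(j)}(h)|\asymp h^{-H-j}$ for $j=0,1,2$, and $r(h)-r(2h)\asymp r(h)$.

The unknown Lévy measure will enter through
$$p(z)=\mu-\phi'(z),\qquad q(z)=\mu-\frac{\phi(z)}z=\int_0^1p(yz)\,dy .$$
Write $[z]=\min(1,|z|)$. On the right half-plane,
$$|\phi'|\le\mu,\qquad|\phi''|\le\sigma^2\le M,\qquad |p(z)|+|q(z)|\le C[z].\tag{2.2}$$

### 2.2 Laplace statistics

A *filter* is a compactly supported probability measure $f$ on $\mathbb R$. We have $X(f):=\int X_u\,f(du)=\int g_f\,d\Lambda$, where
$$g_f(a,s)=\int_{[s,\infty)}e^{-a(u-s)}f(du)\in[0,1],\qquad \int g_f(a,s)\,ds=\frac1a .$$

Let $F$ be a bounded function of the observations with indices in $(t,t']$. We call $F$ a *Laplace statistic with window $[t,t']$ and mass $\lambda\ge0$* if
$$\mathbb E(F\mid\Lambda)=\sum_fc_f\,e^{-\lambda X(f)}$$
is a finite convex combination over filters on $[t,t']$. These are called the filters of $F$. If each term may have its own exponent in $[0,\lambda]$, we say that the mass is at most $\lambda$.

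The basic example, of mass $w$, is
$$e_t(w)=e^{-wU_t}\quad\text{in the first two schemes},\qquad e_t(w)=\cos(\sqrt{2w}\,Y_t)\quad\text{for returns}.$$
The use of the cosine is taken from Todorov and Tauchen (2012).

Averaging statistics of equal mass preserves the mass. Multiplying statistics with non-overlapping windows adds the masses. If $F$ has mass $\lambda$ and is built from the $e_t(w)$ by these two operations, then $F^2$ is a Laplace statistic of mass at most $4\lambda$. For returns this holds because $F$ is a convex combination of terms $\cos(\sum u_tY_t)$ with $\sum u_t^2=2\lambda$.

Dependence is measured by
$$I(g,g')=\int\big(\phi(g)+\phi(g')-\phi(g+g')\big)\,d\Pi .$$
By (2.1), Laplace statistics $F,G$ with non-overlapping windows and masses $\lambda,\lambda'$ satisfy
$$\frac{\mathbb E(FG)}{\mathbb EF\,\mathbb EG}=\big\langle e^{I(\lambda g_f,\lambda'g_{f'})}\big\rangle .\tag{2.3}$$
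Here $\langle\cdot\rangle$ averages over independent filters $f$ and $f'$. The filter $f$ has the *tilted law* $c_f\,\mathbb Ee^{-\lambda X(f)}/\mathbb EF$, and similarly for $f'$.

**Lemma 2.2.**

*a) Let $f$ and $f'$ be filters on $(-\infty,t]$ and $[t+D,t+D']$, where $D>0$. Then $|I(zg_f,z'g_{f'})|\le2\mu|z'|\,r(D)$ for $z,z'$ in the right half-plane. For $z,z'\ge0$, this $I$ is non-negative, and it changes by at most $\mu z'(r(D)-r(D'))$ if $f'$ is replaced by another filter on the same interval.*

*b) If Laplace statistics $F_i$ have masses at most $\lambda_i$ and windows at mutual distance at least $D$, then*
$$1\le\frac{\mathbb E\prod_iF_i}{\prod_i\mathbb EF_i}\le\exp\Big(2\mu\,r(D)\sum_i\lambda_i\Big).$$

**Proof.** The integrand of $I$ vanishes for $s>t$. For $s\le t$,
$$e^{-a(t+D'-s)}\le g_{f'}\le e^{-a(t+D-s)}.$$
The function $y\mapsto\phi(x)+\phi(y)-\phi(x+y)$ vanishes at $0$. Its derivative is bounded by $2\mu$ and lies in $[0,\mu]$ for real arguments. Integration gives a). For b), order the windows, apply a) successively to each choice of filters, and sum. □

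For a function $p$ we write $\|p\|_z=\sup_{0\le y\le1}|p(yz)|$.

**Lemma 2.3.** *Let $p$ be any continuous function on the right half-plane and $q(z)=\int_0^1p(yz)\,dy$. Then*
$$|q(z)-q(yz)|\le2(1-y)\|p\|_z,\qquad0\le y\le1,\tag{2.4}$$
*and every filter $f$ on $[-L,0]$ satisfies*
$$\Big|\,a\int_{-\infty}^0e^{as}\,p\big(zg_f(a,s)\big)\,ds-q(z)\Big|\le4aL\,\|p\|_z .\tag{2.5}$$

**Proof.** The identity $q(z)=yq(yz)+\int_y^1p(uz)\,du$ gives (2.4). For $s<-L$ we have $g_f=ye^{a(s+L)}$ with some $y\in[e^{-aL},1]$ not depending on $s$. This range contributes exactly $e^{-aL}q(yz)$, which is within $3aL\|p\|_z$ of $q(z)$. The range $[-L,0]$ contributes at most $aL\|p\|_z$. □

## 3 Estimation under a Gamma distributed mean reversion parameter

**Theorem 3.1.** *Let Assumption 2.1 hold and define $v_N$ as follows.*

- *Case A: $H_0<1/2$, any of the three schemes. Put $v_N=N^{-H_0}$.*
- *Case B: $H_0>1/2$, and $X$ or $V$ is observed. Put $v_N=N^{-1/2}$.*
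- *Case C: $H_0>1/2$, and $Y$ is observed. Put $v_N=N^{-1/2}(\log N)^{2M+12}$.*

*Then there are estimators $\hat\mu_N$, depending only on the data and on $(H_0,M)$, such that*
$$\lim_{x\to\infty}\ \sup_{N\ge2}\ \sup_{\theta\in\Theta}\ \mathbb P_\theta\big(|\hat\mu_N-\mu|>xv_N\big)=0 .$$

We prepare the ingredients in Sections 3.1–3.4 and prove the theorem in Section 3.5. When two parameters $\theta,\tilde\theta\in\Theta$ have the same $(H,b)$, the prefix $\delta$ denotes the difference of a quantity under $\theta$ and $\tilde\theta$. For example, $\delta q=q-\tilde q$.

### 3.1 The other three parameters

**Proposition 3.2.** *In each scheme there is an estimator $(\hat\sigma^2,\hat H,\hat b)$ of $(\sigma^2,H,b)$ with mean squared error at most $C/N$.*

**Proof.** For $h\ge1$,
$$\operatorname{cov}(Z_0,Z_h)=\frac{\sigma^2}2\int e^{-a(h-1)}\chi(a)\,\frac{\pi(da)}a,$$
where $\chi(a)=e^{-a}$ in the first scheme and $\chi(a)=(1-e^{-a})^2/a^2$ otherwise. Hence, for $h=2,3,4$,
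$$m_h:=-\mathbb E\big[(Z_1-Z_0)(Z_{h+1}-Z_h)\big]=\int_0^\infty e^{-a(h-2)}\chi_1(a)\,e^{c+H\log a-a/b}\,da .$$
Here $\chi_1>0$ is known and $e^c=\sigma^2/(\Gamma(1+H)b^{1+H})$.

We use the classical sign change argument (Karlin and Studden, 1966). A non-zero linear combination of $1$, $\log a$ and $a$ has at most two zeros. Its product with a suitable polynomial in $e^{-a}$ of degree at most two is therefore positive almost everywhere. Apply this to the difference of two exponents, and to a directional derivative of the exponent. It follows that $(c,H,1/b)\mapsto(m_2,m_3,m_4)$ is injective and has an invertible Jacobian. Its inverse is thus Lipschitz on compact sets.

The kernels $\psi_t$ of $U_{t+1}-U_t=\int\psi_t\,d\Lambda$ satisfy $\sum_t|\psi_t|\le2$ and $\int|\psi_0|\,d\Pi\le2r(0)$. The joint cumulants of order $j=2,3,4$ of these centred increments equal $\int x^j\nu(dx)\int\psi_{t_1}\cdots\psi_{t_j}\,d\Pi$. They are absolutely summable over $t_2,\dots,t_j$. So in the first two schemes the empirical versions of the $m_h$ have variance $O(1/N)$.

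For returns, each summand involves four distinct indices. Given $\Lambda$, the summands are 5-dependent and their means are the summands for $V$. Their second moments are bounded, so the variance is again $O(1/N)$. A least squares fit of $(m_2,m_3,m_4)$ over the compact range of $(\sigma^2,H,b)$ now has the required property. □

### 3.2 Moment conditions based on blocks

Let $\operatorname{Re}z>0$ and let $R\ge2$ be an integer. For returns we allow only real $z\le1$. Put $L=\lceil|z|^{2/H_0}\rceil$, $h=RL$ and
$$F_t=\prod_{j=0}^{L-1}e_{t-j}(z/L),\qquad P_t=Z_{t+h+1}-Z_{t+h+2}.$$
Here and in Section 3.4 we assume $h\le N/10$. A bar denotes the average over those $t$ for which all terms involved are observed. Define
$$\hat\kappa=\frac{\overline{FP}}{\overline F}-\overline P,\qquad\kappa=\frac{\mathbb E(F_0P_0)}{\mathbb EF_0},$$
and the tolerance
$$\tau=R^4\,[z]^\eta\sqrt{h/N},\qquad\eta=H_0/4 .\tag{3.1}$$

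**Proposition 3.3 (Block moments).** *We have*
$$\mathbb P(|\hat\kappa-\kappa|\ge\tau)\le CR^{-4}[z]^\eta+C(h/N)^{H_0}.\tag{3.2}$$
*For two parameters with the same $(H,b)$,*
$$|\delta q(z)|\le Ch^{1+H}|\delta\kappa|+CR^{-1}\|\delta p\|_z .\tag{3.3}$$

**Proof.** Let $f$ be the filter of $F_0$, and let $\psi_t$ now be the kernel of $\mathbb E(P_t\mid\Lambda)$. Then $\int\psi_0\,d\Pi=0$, and for $s\le h$,
$$\psi_0(a,s)=\omega(a)e^{as},\qquad e^{-a(h+1)}(1-e^{-a})\le\omega(a)\le ae^{-ah}.$$
Differentiating (2.1) gives
$$\kappa=-\int\psi_0\,p(zg_f)\,d\Pi .\tag{3.4}$$
The integrand vanishes for $s>0$, so (2.5) yields
$$-\delta\kappa=\delta q(z)\int\omega\,\frac{d\pi}a+O\Big(L\|\delta p\|_z\int\omega\,d\pi\Big).$$
The first integral is at least $r(h+1)-r(h+2)\asymp h^{-1-H}$. The second is at most $r''(h)\asymp h^{-2-H}$. This proves (3.3).

For (3.2), divide $F_t$ by its expectation, which leaves $\hat\kappa$ unchanged. We claim that then $\|F_0-1\|_{L^4}\le C[z]$. For $|z|\le1$ this follows from $|e_t(z)-1|\le|z|Z_t$. For $|z|>1$ it follows from (2.1), the bound $|\phi(x)-\mu x|\le M|x|^2$, and
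$$|z|^2\int g_f^2\,d\Pi\le C|z|^2L^{-H_0}\le C.$$
Hence the centred variables $T_t=F_t(P_t-\kappa)-P_t$ satisfy $\mathbb E|T_t|^2\le C[z]^2$.

Let $d\ge6h$. Differentiating (2.1) twice shows that $\operatorname{cov}(T_0,T_d)$ is a signed sum of four terms
$$e^{I(g,g')}\Big\{\int\psi_0\big(\phi'(g+g')-\phi'(g)\big)d\Pi\int\psi_d\big(\phi'(g+g')-\phi'(g')\big)d\Pi-\int\psi_0\psi_d\,\phi''(g+g')\,d\Pi\Big\}.$$
Here $g$ is $0$ or $zg_f$, and $g'$ is $0$ or the complex conjugate of $zg_f$ shifted by $d$.

By Lemma 2.2, $|I(g,g')|\le C|z|d^{-H_0}\le C$. The first integral is bounded. The other two integrands vanish for $s>h+2$, and $\int_{s\le h+2}|\psi_d|\,d\Pi\le|r'(d-2)|$. Thus $|\operatorname{cov}(T_0,T_d)|\le Cd^{-1-H_0}$, and
$$\mathbb E|\overline T|^2\le\frac CN\Big(h[z]^2+\sum_{d\ge1}\min\big([z]^2,d^{-1-H_0}\big)\Big)\le C[z]^{H_0}\frac hN .$$

In the same way, $|\operatorname{cov}(F_0,F_d)|=|e^I-1|\le C|z|d^{-H_0}$. Since $|z|\le h^{H_0}$, this gives $\mathbb P(|\overline F|<1/2)\le C(h/N)^{H_0}$. Finally,
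$$\overline F\,(\hat\kappa-\kappa)=\overline T+\overline P\,(1-\overline F),$$
and $\|\overline P\|_{L^2}\le C/N$ because the sum telescopes. The right side therefore has absolute mean at most $C[z]^{2\eta}\sqrt{h/N}$. Markov's inequality gives (3.2). □

### 3.3 Cascades

Fix an integer $n\ge2$ and a number $\zeta>2$ with $\zeta H_0\ge1$. Constants may now depend on $(n,\zeta)$. Put
$$D_k=\lceil n^{\zeta k}\rceil,\qquad L_0=1,\qquad L_{k+1}=2n^2(L_k+D_k).$$
Then $L_k\asymp n^{\zeta k}$ if $n^{\zeta-2}>2$, and $L_k\asymp(2n^2)^k$ if $n^{\zeta-2}<2$.

The *cascade of weight $w$ and depth $k$* is defined recursively, starting from $F^{(0)}=e_1(w)$. Shift $F^{(k)}$ by $0,1,\dots,2n^2-1$ times $L_k+D_k$, arrange these copies in $n$ groups of size $2n$, and set
$$F^{(k+1)}=\prod_{i=1}^n\Big(\frac1{2n}\sum_{j=1}^{2n}F^{(k)}_{i,j}\Big).$$
Thus $F^{(k)}$ is a Laplace statistic with window $[0,L_k]$ and mass $\lambda=wn^k$. The recursion resembles the remedian of Rousseeuw and Bassett (1990) and the recursions associated with the cascades of Ruelle (1987).

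**Proposition 3.4 (Cascades).** *There is $w_0\in(0,1]$ such that the following holds for all $w\le w_0$ and all $k$.*

*a) $\operatorname{var}(F^{(k)})/(\mathbb EF^{(k)})^2\le Cw$. If $n^{\zeta H_0-1}>2$, the bound improves to $Cw2^{-k}$.*

*b) Every filter $f$ of $F^{(k)}$ satisfies $\lambda g_f(a,s)\le\min\{\lambda,\,2n\max(1,a^{-1/\zeta})\}$.*

**Proof.** a) Let $e^{u_k}=\mathbb E[(F^{(k)})^2]/(\mathbb EF^{(k)})^2$. Since $|F^{(0)}|\le1$ and $\mathbb EF^{(0)}\ge e^{-w\mu r(0)}$, we have $u_0\le Cw$.

Expand $(F^{(k+1)})^2$. Each group contributes either the square of one copy or the product of two distinct copies, and the total mass is at most $4wn^{k+1}$. Apply the upper bound of Lemma 2.2 b) to each term, and the lower bound to $\mathbb EF^{(k+1)}$. This gives
$$e^{u_{k+1}}\le\Big(1+\frac{e^{u_k}-1}{2n}\Big)^n\exp\big(Cwn^{k(1-\zeta H_0)}\big).$$
As long as $u_k\le1/4$, it follows that
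$$u_{k+1}\le\tfrac12u_k(1+u_k)+Cwn^{k(1-\zeta H_0)}\le\tfrac58u_k+Cwn^{k(1-\zeta H_0)} .$$
For small $w_0$, induction gives $u_k\le Cw\le1/4$ for all $k$.

If $n^{\zeta H_0-1}>2$, the second inequality shows that $\sum_ku_k\le Cw$. The first one gives
$$2^{k+1}u_{k+1}\le2^ku_k(1+u_k)+Cw\,(2n^{1-\zeta H_0})^k ,$$
and hence $2^ku_k\le Cw$.

b) Let $j\ge0$ be minimal with $n^{\zeta j}\ge1/a$, so that $n^j\le n\max(1,a^{-1/\zeta})$. If $j>k$, then $\lambda g_f\le\lambda\le n^j$. Otherwise $\lambda f$ consists of pieces of mass $wn^j$ at mutual distance at least $D_j\ge1/a$. Then $\lambda g_f\le n^j\sum_{i\ge0}e^{-i}\le2n^j$. □

For a cascade $F$ of mass $\lambda\ge1$ and two parameters with the same $(H,b)$, put
$$\mathcal D(F)=\max_f\int g_f\,\|\delta q\|_{\lambda g_f}\,d\Pi ,$$
where $f$ runs over the filters of $F$. Since $\phi(x)=\mu x-xq(x)$, each of them satisfies
$$\big|\delta\log\mathbb Ee^{-\lambda X(f)}+\lambda r(0)\,\delta\mu\big|\le\lambda\mathcal D(F).\tag{3.5}$$

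Suppose that $\|\delta q\|_x\le Ax^\beta$ for all $x\ge1$, where $\beta>0$. The density of $\pi(da)/a$ is at most $Ca^{H-1}$, so Proposition 3.4 b) gives
$$\mathcal D(F)\le CA\Big(\lambda^{\beta-\zeta H}+\int_{\lambda^{-\zeta}}^1a^{H-1-\beta/\zeta}\,da+1\Big)\le CA\max\big(1,\lambda^{\beta-\zeta H}\big).\tag{3.6}$$
The constant is uniform as long as $\beta$ is bounded and $|\beta-\zeta H|$ is bounded away from zero.

### 3.4 Moment conditions based on cascades

Assume $n^{\zeta-2}>2$. Let $\lambda>1$ and let $R\ge2$ be an integer. Take the smallest $k$ with $w_0n^k\ge\lambda$, and put $L=L_k\asymp\lambda^\zeta$ and $h=RL$. Note that $\lambda h^{-H_0}\le C$.

Let $F_t$ be the cascade of depth $k$ and mass $\lambda$, shifted to the window $[t-L,t]$. Let $G_t$ be the cascade of depth $k$ and mass $\lambda/R$, shifted to $[t,t+L]$. Define
$$\hat K=\frac{\overline{F_tG_{t+h}}}{\overline{F_tG_{t+2h}}},\qquad K=\frac{\mathbb E(F_0G_h)}{\mathbb E(F_0G_{2h})},\qquad\tau=R^4\sqrt{h/N}.$$
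By Lemma 2.2, $K\asymp1$.

**Proposition 3.5 (Cascade moments).** *We have*
$$\mathbb P(|\hat K-K|\ge\tau)\le CR^{-4}+C(h/N)^{H_0}.\tag{3.7}$$
*For two parameters with the same $(H,b)$,*
$$|\delta q(\lambda)|\le C\Big(\frac{Rh^H}\lambda|\delta K|+\|\delta q\|_{\lambda/R}+\frac{\|\delta p\|_{2\lambda}+\lambda\mathcal D(F_0)}R\Big).\tag{3.8}$$

**Proof.** Let $A_t$ and $A_t'$ be $F_tG_{t+h}$ and $F_tG_{t+2h}$ divided by their expectations. Their second moments are bounded by Lemma 2.2 b) and Proposition 3.4 a).

Both products have exactly the same mass $(1+1/R)\lambda$, and they fit into a common window of length $3h$. So (2.3) and Lemma 2.2 a) give, for $d\ge6h$,
$$|\mathbb E[A_0(A_d-A_d')]|+|\mathbb E[A_0'(A_d-A_d')]|\le C\lambda\big(r(d-3h)-r(d)\big).$$
The sum of the right side over $d\ge6h$ is at most $C\lambda h\,r(3h)\le Ch$. Hence $\mathbb E(\overline A-\overline{A'})^2\le Ch/N$.

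Also $|\operatorname{cov}(A_0',A_d')|\le C\lambda d^{-H_0}$ for $d\ge6h$, so $\operatorname{var}(\overline{A'})\le C(h/N)^{H_0}$. Since $\hat K/K-1=(\overline A-\overline{A'})/\overline{A'}$, we obtain (3.7).

For (3.8), let $j\in\{h,2h\}$, let $f,f'$ be filters of $F_0,G_j$, and put $I_j=I(\lambda g_f,\lambda g_{f'}/R)$. Then $0\le I_j\le C$. For $s\le0$ we have $g_{f'}/R=y(a)e^{as}$, where
$$e^{-a(j+L)}\le Ry(a)\le e^{-aj}.$$
We use the identity
$$\phi(x)+\phi(x')-\phi(x+x')=\int_0^{x'}\big(p(x+v)-p(v)\big)\,dv$$
and substitute $\lambda ve^{as}$ for $v$. On $s\le0$, the function $g_f+ve^{as}$ is $1+v$ times the kernel of a filter on $[-L,0]$, namely a mixture of $f$ and the point mass at $0$. Thus (2.5) gives
$$I_j=\lambda\int\frac{\pi(da)}a\int_0^{y(a)}\Big(q\big((1+v)\lambda\big)-q(v\lambda)+O\big(aL\|p\|_{2\lambda}\big)\Big)\,dv .\tag{3.9}$$
By linearity, the same formula holds for $\delta I_j$, $\delta q$ and $\delta p$.

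Now $|Ry(a)-e^{-aj}|\le aLe^{-aj}$ and $L|r'(j)|\le Cr(j)/R$. So (3.9) has two consequences. First, under either parameter the oscillation of $I_j$ over $(f,f')$ is at most $C\lambda r(h)/R^2$. Second, by (2.4) and uniformly in $(f,f')$,
$$\delta I_j=\frac{\lambda r(j)}R\Big(\delta q(\lambda)+O\big(\|\delta q\|_{\lambda/R}+R^{-1}\|\delta p\|_{2\lambda}\big)\Big).\tag{3.10}$$

By (2.3), $\log K=\log\langle e^{I_h}\rangle-\log\langle e^{I_{2h}}\rangle$. We pass from one parameter to the other in two steps.

Changing $I_j$ while keeping the tilted law fixed changes $\log\langle e^{I_j}\rangle$ by an amount between the extreme values of (3.10).

It remains to change the tilted law. By (3.5) and its analogue for $G_j$, the logarithm of the ratio of the two tilted laws has oscillation at most $4\lambda\mathcal D(F_0)$. The same number bounds their total variation distance. In view of the oscillation bound for $I_j$, this step changes $\log\langle e^{I_j}\rangle$ by at most $C\lambda^2r(h)\mathcal D(F_0)/R^2$.

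Subtract the results for $j=h$ and $j=2h$, and divide by $\lambda(r(h)-r(2h))/R\asymp\lambda h^{-H}/R$. This gives (3.8). □

### 3.5 The estimator

**Design constants.** We use one pair $(n,\zeta)$ for the moment conditions of Section 3.4, and a second pair $(n',\zeta')$ for one final cascade.

- In case A, take $\zeta=\zeta'=1/H_0$ and $n=n'$ with $n^{\zeta-2}>2$.
- In cases B and C, take $n'$ with $(n')^{2H_0-1}>2$, and $\zeta'>2$ with $(n')^{\zeta'-2}<2$. Then take $\zeta\in(2,\zeta')$ with $\zeta-2<(\zeta'-\zeta)H_0$, and $n$ with $n^{\zeta-2}>2$.

Put $Q=M+6$ and $\xi=H_0(\zeta-2)/(4\zeta Q)$. For $\lambda\ge1$ let
$$\varrho(\lambda)=\begin{cases}(N/\lambda^\zeta)^\xi&\text{in case A},\\ \lambda^{\zeta\xi}&\text{in case B},\\ \lambda^{\zeta\xi}(\log N)^2&\text{in case C},\end{cases}$$
and let $\varrho(\lambda)=\varrho(1)$ for $\lambda<1$.

Three more constants are chosen below: a large $R_0$, and small $c_0,w^\circ\in(0,1)$. From now on $C$ does not depend on these three, while $C'$ may.

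**The real grid.** Put $R(\lambda)=\lceil R_0\varrho(\lambda)\rceil$ and define $\lambda_*$ by $\lambda_*^{\zeta+2(\zeta H_0-1)}=c_0N$. The grid consists of the points
$$\lambda_0=1/N,\qquad\lambda_{i+1}=\big(1+1/R(\lambda_i)\big)\lambda_i$$
that do not exceed $\lambda_*$.

**The complex net (case B only).** For $\operatorname{Re}z>0$ put
$$\varrho_1(z)=\frac{(1+|z|)\,|z|}{\operatorname{Re}z},\qquad R_1(z)=\lceil R_0\varrho_1(z)\rceil,\qquad Q_1=\frac{3Q}{H_0},$$
and let $\mathcal Z=\{z:|z|\ge1/N,\ \varrho_1(z)\le N^{1/Q_1}\}$. Divide $\mathcal Z$ into $O(\log^2N)$ cells according to the dyadic sizes of $|z|$ and $|z|/\operatorname{Re}z$. Choose $O(R_1^2)$ points in each cell, so that every $z\in\mathcal Z$ is within $|z|/R_1(z)$ of a chosen point.

**The final cascade.** Let $F^\circ$ be the cascade for $(n',\zeta')$ with weight $w^\circ$ and the largest depth $k$ such that $L_k\le N$. Let $\lambda^\circ$ be its mass. Put $\tau^\circ=1/2$ in case A and $\tau^\circ=2^{-1-k/2}$ otherwise. In all cases,
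$$\lambda^\circ/\tau^\circ\asymp w^\circ N^{\min(H_0,1/2)}.\tag{3.11}$$

**Definition of the estimator.** A parameter $\theta\in\Theta$ is *accepted* if the following conditions hold, with $\kappa$ and $K$ computed under $\theta$.

1. $|\hat H-H|+|\hat b-b|<R_0N^{-1/2}$.
2. At each grid point $\lambda$, with $R=R(\lambda)$, we have $|\hat\kappa-\kappa|<\tau$ if $\lambda\le1$, and $|\hat K-K|<\tau$ if $\lambda>1$.
3. In case B, we have $|\hat\kappa-\kappa|<\tau$ at each net point $z$, with $R=R_1(z)$.
4. $|F^\circ/\mathbb E_\theta F^\circ-1|<\tau^\circ$.

We estimate $\mu$ by its value at any accepted parameter, and by $0$ if there is none. The conditions are strict inequalities in finitely many functions of $\theta$. It therefore suffices to search a fixed countable subset of $\Theta$, which makes the choice measurable.

**Proof of Theorem 3.1.** Fix $\varepsilon>0$ and let $N$ be large.

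*Step 1: the true parameter is accepted with probability at least $1-\varepsilon$.* By Propositions 3.2 and 3.4 a), conditions 1 and 4 fail with probability at most $CR_0^{-2}+Cw^\circ$.

Each dyadic interval contains $O(R)$ grid points. By (3.2) and (3.7), condition 2 fails with probability at most
$$C\sum_\lambda R(\lambda)^{-3}[\lambda]^\eta+C\sum_\lambda R(\lambda)^2\Big(\frac{\max(1,\lambda)^\zeta}N\Big)^{H_0},$$
where $\lambda$ runs over the powers of two in $[1/(2N),\lambda_*]$. The first sum is $O(R_0^{-3})$. In the second sum, the terms with $\lambda\le1$ contribute $o(1)$. The remaining terms contribute $O(R_0^2c_0^{H_0-2\xi})$ in case A, where $2\xi<H_0$. They contribute $o(1)$ in cases B and C, because there $\zeta\xi<H_0(\zeta H_0-1)$.

At the net points we have $h\le CR_0\varrho_1^{3/H_0}$. Summing (3.2) over the cells, condition 3 fails with probability at most
$$CR_0^{-2}+C'N^{5/Q_1-H_0}\log^2N=CR_0^{-2}+o(1).$$

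Choose first $R_0$ large, also as required in Steps 3 and 4, and then $c_0$ and $w^\circ$ small. The bounds above then also ensure $h\le N/10$ for every statistic used, and the claim follows.

The next four steps are deterministic. They show that any two accepted parameters $\theta,\tilde\theta$ satisfy $|\mu-\tilde\mu|\le C'v_N$.

*Step 2: reduction to a common $(H,b)$.* Condition 1 gives $\int a^{-1}|\pi-\tilde\pi|(da)\le C'N^{-1/2}$. Replace $\tilde\pi$ by $\pi$ in the second parameter, which does not change $\tilde\mu$.

By (2.1), this changes the logarithm of the expectation of a Laplace statistic of mass $\lambda$ by at most $C'\lambda N^{-1/2}$. By (3.4) and (2.2), it changes $\kappa$ by at most $C'[z]N^{-1/2}$. Recall (3.11), and that $\lambda^2\le Ch$ in Section 3.4. We may therefore assume that the two parameters have the same $(H,b)$ and satisfy
$$|\delta\kappa|\le C'\tau,\qquad|\delta K|\le C'\tau,\qquad|\delta\log\mathbb EF^\circ|\le C'\tau^\circ\tag{3.12}$$
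for all the statistics used.

*Step 3: a rough bound on the half-plane in case B.* Let
$$\Omega_1(z)=N^{-1/2}[z]^\eta\varrho_1(z)^{Q_1},\qquad S_1=\sup_{\operatorname{Re}z>0}\frac{|\delta q(z)|}{\Omega_1(z)} .$$
By (2.2), $S_1$ is finite and $|\delta q|\le C\Omega_1$ outside $\mathcal Z$.

The weight $\Omega_1$ increases along rays from the origin. It changes by a bounded factor on the disc of radius $\operatorname{Re}z/2$ around $z$. Cauchy's estimate and $\delta p=\delta q+z\,\delta q'$ thus give
$$|\delta q'(z)|\le\frac{CS_1\Omega_1(z)}{\operatorname{Re}z},\qquad\frac{\|\delta p\|_z}{R_1(z)}\le\frac{CS_1}{R_0}\,\Omega_1(z).$$

The choice of $Q_1$ ensures $h^{1+H}\tau\le C'\Omega_1(z)$. So (3.3) and (3.12) yield $|\delta q|\le(C'+CS_1/R_0)\Omega_1$ at the net points. The bound on $\delta q'$ extends this to all of $\mathcal Z$, because $|z|/R_1(z)\le\operatorname{Re}z/R_0$. Hence $S_1\le C'+CS_1/R_0$, and $S_1\le C'$ if $R_0$ is large.

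*Step 4: a sharp bound on the real axis.* Define
$$\Omega(\lambda)=N^{-1/2}\varrho(\lambda)^Q\lambda^{\zeta H+\zeta/2-1}\quad(\lambda\ge1),\qquad\Omega(\lambda)=\Omega(1)\lambda^\eta\quad(\lambda<1).$$
For $\lambda\ge1$ this is a pure power $\Omega(1)\lambda^\beta$, and by the choice of $\xi$,
$$\tfrac14(\zeta-2)\le\beta-\zeta H\le\tfrac34(\zeta-2).\tag{3.13}$$
Let $S=\sup_{\lambda>0}|\delta q(\lambda)|/\Omega(\lambda)$, which is finite. We claim that $S\le C'$. Since $\Omega(\lambda_*)\ge\sqrt{c_0}$, (2.2) already gives $|\delta q|\le C'\Omega$ outside $[1/N,\lambda_*]$.

We first bound $\delta p$. Let $E(\lambda)$ be the supremum of $|\delta q|$ on the sector $\{|z|\le3\lambda,\ \operatorname{Re}z\ge|z|/3\}$. For $0<x\le2\lambda$, this sector contains the disc of radius $x/2$ around $x$. So the Taylor polynomial of $\delta q$ of degree $J$ at $x$ has error at most $2^{-J}E(\lambda)$ on $[3x/4,5x/4]$.

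Bernstein's inequality states that $|P'(0)|\le J\max_{[-1,1]}|P|$ for polynomials $P$ of degree at most $J$. Applied to the Taylor polynomial, it gives
$$\|\delta p\|_{2\lambda}\le5J\big(\|\delta q\|_{3\lambda}+2^{-J}E(\lambda)\big).$$

Take $J=\lceil\sqrt{R(\lambda)}\rceil$. Then $2^{-J}E(\lambda)\le C'\Omega(\lambda)$ for $\lambda\le\lambda_*$, for the following reasons.

- In case A, $E(\lambda)\le C[\lambda]$ and $2^{-J}\le C(\max(1,\lambda)^\zeta/N)^{1/2}$.
- In case B, Step 3 gives $E(\lambda)\le C'N^{-1/2}[\lambda]^\eta(1+\lambda)^{Q_1}$, and $2^{-J}$ decays faster than any power of $\lambda$.
- In case C, $E(\lambda)\le C[\lambda]$ and $2^{-J}\le N^{-1/2}$.

Consequently,
$$R(\lambda)^{-1}\|\delta p\|_{2\lambda}\le\big(C'+CSR_0^{-1/2}\big)\Omega(\lambda).\tag{3.14}$$

Now let $\lambda$ be a grid point. Apply (3.3) if $\lambda\le1$ and (3.8) if $\lambda>1$. By (3.12) and $H+11/2\le Q$, the first term on the right is at most $C'\Omega(\lambda)$ in both cases. The term with $\delta p$ is covered by (3.14). For the two other terms of (3.8), the definition of $S$, (3.6) and $\zeta H\ge1$ give
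$$\|\delta q\|_{\lambda/R}\le SR_0^{-\eta}\,\Omega(\lambda),\qquad\lambda\mathcal D(F_0)\le CS\,\Omega(\lambda)\,\lambda^{1-\zeta H}\le CS\,\Omega(\lambda).$$
Hence $|\delta q|\le(C'+CSR_0^{-\eta})\Omega$ on the grid. By (2.4) and (3.14), this extends to all of $[1/N,\lambda_*]$. Thus $S\le C'+CSR_0^{-\eta}$, and $S\le C'$ if $R_0$ is large.

*Step 5: the mean.* The number $\delta\log\mathbb EF^\circ$ lies between the extreme values of $\delta\log\mathbb Ee^{-\lambda^\circ X(f)}$ over the filters of $F^\circ$. By (3.5) and (3.12),
$$r(0)\,|\delta\mu|\le C'\tau^\circ/\lambda^\circ+\mathcal D(F^\circ).$$
The first term is at most $C'v_N$ by (3.11). For the second we use Step 4 and (3.6), with $\zeta'$ in place of $\zeta$.

In case A we have $\zeta'=\zeta$ and $\lambda^\circ\asymp w^\circ N^{1/\zeta}$, so
$$\mathcal D(F^\circ)\le C'\Omega(\lambda^\circ)(\lambda^\circ)^{-\zeta H}\le C'N^{-1/2}(\lambda^\circ)^{\zeta/2-1}\le C'N^{-H_0}.$$
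In cases B and C, (3.13) and the choice of $\zeta$ give $\zeta'H-\beta\ge(\zeta-2)/4$. Then $\mathcal D(F^\circ)\le C'\Omega(1)=C'v_N$.

Together with Step 1, the estimator is within $C'v_N$ of $\mu$ with probability at least $1-\varepsilon$. Since $\mu\le M$, small $N$ are covered by enlarging $C'$.

*Step 6: one estimator for all $\varepsilon$.* We combine confidence intervals as in Devroye et al. (2016). For $\varepsilon=2^{-j}$ we have obtained a closed interval $\mathcal I_j$ of length $C_jv_N$ which contains $\mu$ with probability at least $1-2^{-j}$. Let $\hat\mu_N$ be the midpoint of $\bigcap_{i\ge j}\mathcal I_i$ for the smallest $j$ for which this set is non-empty. For every $j$, with probability at least $1-2^{1-j}$, both $\mu$ and $\hat\mu_N$ lie in $\mathcal I_j$. □

**Remark 3.6.** By Proposition 3.2, $\hat\mu_N/(\hat b\hat H)$ estimates $\mathbb EX_0=\mathbb EV_1=\operatorname{var}(Y_1)$ at the same rate $v_N$.

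## 4 Optimality of the rate

The lower bound holds even if the law of the mean reversion parameter is known.

**Theorem 4.1.** *Fix $H=H_0$ and $b\in[1/M,M]$. There is $c>0$ such that, in each of the three schemes, every estimator $\hat\mu$ based on $N$ observations satisfies*
$$\sup_\theta\ \mathbb P_\theta\big(|\hat\mu-\mu|\ge cN^{-\min(H,1/2)}\big)\ge\tfrac14 ,$$
*where the supremum is over the $\theta\in\Theta$ with these values of $H$ and $b$.*

**Proof.** Returns can be simulated from $V$, so we may assume that $U=(U_1,\dots,U_N)^\top=\int g\,d\Lambda$ is observed. Here $g(a,s)\in\mathbb R^N$ is the vector of kernels. We construct a Lévy measure whose small jumps hide a drift.

*Step 1: a norm.* Let $\mathcal J=(0,\infty)$ if $H\le1/2$ and $\mathcal J=[1,2]$ otherwise. Put
$$\Sigma=\int_{a\in\mathcal J}gg^\top d\Pi,\qquad\|x\|^2=x^\top\Sigma^{-1}x .$$
The matrix $\Sigma$ is Toeplitz. On the basic frequency interval, its spectral density satisfies
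$$\mathsf f(\omega)\ge C^{-1}\int_{\mathcal J}\frac{\pi(da)}{a^2+\omega^2}.$$
Indeed, aliasing only adds non-negative terms, and the transfer function of integration over a unit interval is bounded away from zero there. By the Cauchy–Schwarz inequality,
$$\|x\|^2=\sup_{y\ne0}\frac{(y^\top x)^2}{y^\top\Sigma y}\le C\int\frac{|\hat x(\omega)|^2}{\mathsf f(\omega)}\,d\omega,\qquad\hat x(\omega)=\sum_{t=1}^Nx_te^{it\omega}.$$

If $H\le1/2$, then $\mathsf f(\omega)\ge C^{-1}|\omega|^{H-1}$. The vectors $\mathbf 1=(1,\dots,1)^\top$ and $g(a,s)$ have uniformly bounded entries and total variation. They therefore satisfy $|\hat x(\omega)|\le C\min(N,1/|\omega|)$, which gives $\|x\|^2\le CN^H$. If $H>1/2$, then $\mathsf f$ is bounded below, and $\|\cdot\|$ is dominated by the Euclidean norm.

Hence there are $\Gamma_1,\Gamma_2\ge1$ with
$$\sup_{a\in\mathcal J,\ s\in\mathbb R}\|g(a,s)\|^2\le\Gamma_1,\qquad\|\mathbf 1\|^2\le\Gamma_2,\qquad\sqrt{\Gamma_1\Gamma_2}\le CN^{\min(H,1/2)} .$$
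One can take $\Gamma_1=\Gamma_2=CN^H$ in the first case, and $\Gamma_1=C$, $\Gamma_2=CN$ in the second.

*Step 2: the Lévy basis.* Let $\Lambda=\sum_{j\ge0}\Lambda_j$ be a sum of independent driftless bases. The Lévy measure of $\Lambda_0$ is the unit point mass at $1$. For $j\ge1$, let $\Lambda_j$ be the Gamma basis with Lévy measure
$$8\Gamma_1x^{-1}e^{-x/\epsilon_j}\,dx,\qquad\epsilon_j=\frac{2^{-j}}{8\Gamma_1}.$$
Its underlying Lévy process has mean $2^{-j}$ and variance $2^{-j}\epsilon_j$. The sum has $\mu=2$, $\sigma^2\ge1$ and $\int x^4\nu(dx)\le2$. It stays in $\Theta$ after adding any drift $\gamma_0\in[0,1]$.

*Step 3: integration by parts.* Let $\Phi:\mathbb R^N\to[-1,1]$ be smooth with bounded gradient. For bounded integrable $u(a,s)$ and $j\ge1$, we claim that
$$\mathbb E\Big[\nabla\Phi(U)^\top\!\int ug\,d\Lambda_j\Big]=\frac1{\epsilon_j}\,\mathbb E\Big[\Phi(U)\int u\,d(\Lambda_j-2^{-j}\Pi)\Big].\tag{4.1}$$
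This is an infinitesimal form of the quasi-invariance of the Gamma process (Tsilevich, Vershik and Yor, 2001). By the Mecke formula (Last and Penrose, 2017, Theorem 4.1), the left side equals
$$2^{-j}\int u\int_0^\infty\frac{e^{-x/\epsilon_j}}{\epsilon_j}\,\frac{\partial}{\partial x}\mathbb E\Phi(U+xg)\,dx\,d\Pi .$$
Integrating by parts in $x$ and using the Mecke formula again gives the right side. By conditioning, (4.1) also holds when $u$ depends on the bases other than $\Lambda_j$.

*Step 4: hiding a shift.* Put $x_1=\mathbf 1$ and define recursively
$$u_j=1_{\{a\in\mathcal J\}}\,g^\top\Sigma^{-1}x_j,\qquad x_{j+1}=x_j-2^j\int u_jg\,d\Lambda_j .$$
Then $u_j$ depends only on $\Lambda_1,\dots,\Lambda_{j-1}$, and
$$\int u_jg\,d\Pi=x_j,\qquad\int u_j^2\,d\Pi=\|x_j\|^2 .$$
So $x_{j+1}$ is conditionally centred, and
$$\mathbb E\|x_{j+1}\|^2=2^j\epsilon_j\,\mathbb E\int u_j^2\,\|g\|^2\,d\Pi\le\tfrac18\,\mathbb E\|x_j\|^2 .$$
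By (4.1) and the Cauchy–Schwarz inequality,
$$\big|\mathbb E[\nabla\Phi(U)^\top(x_j-x_{j+1})]\big|\le\Big(\frac{2^j}{\epsilon_j}\,\mathbb E\|x_j\|^2\Big)^{1/2}\le8\cdot2^{-j/2}\sqrt{\Gamma_1\Gamma_2}.$$
Since $x_j\to0$ in $L^2$, summation gives $|\mathbb E[\nabla\Phi(U)^\top\mathbf 1]|\le20\sqrt{\Gamma_1\Gamma_2}$.

A drift $\gamma_0$ increases $\mu$ by $\gamma_0$ and shifts $U$ by $\gamma_0r(0)\mathbf 1$. Apply the last bound to the translates of $\Phi$ and integrate. The laws of $U$ with and without the drift then have total variation distance at most $10\gamma_0r(0)\sqrt{\Gamma_1\Gamma_2}$.

For $\gamma_0=2cN^{-\min(H,1/2)}$ with $c$ small, this distance is at most $1/2$. Under one of the two laws, any estimator therefore errs by at least $\gamma_0/2$ with probability at least $1/4$. □

**Remark 4.2.** The assumption of a subordinator cannot simply be dropped from Theorem 3.1. A Gaussian part of unit variance adds to $U$ an independent $N(0,\Sigma)$ vector, with $\mathcal J=(0,\infty)$. For this $\mathcal J$, Step 1 gives $\|\mathbf 1\|^2\le CN^H$ for every $H\in(0,1)$. A drift $\gamma_0$ then causes a Kullback–Leibler divergence of at most $C\gamma_0^2N^H$, so no estimator is uniformly faster than $N^{-H/2}$.

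## 5 Illustrative examples

Fix any $\theta\in\Theta$ with $H<1$. Theorem 3.2 of Grahovac, Leonenko and Taqqu (2019) applies to finite variance supOU processes that have no Gaussian part and a Blumenthal–Getoor index below $1+H$. This includes our setting. It shows that
$$N^{H/(1+H)}\Big(\frac1N\sum_{t=1}^NV_t-\mathbb EV_1\Big)$$
converges to a non-degenerate $(1+H)$-stable law.

The estimator of Remark 3.6 is faster by a power of $N$ whenever $H/(1+H)<H_0\le H$ and $H_0\neq1/2$. The improvement thus holds at each fixed parameter, and it does not require exact knowledge of $H$. The table lists the exponents $e$ of the rates $N^{-e}$.

| $\alpha_\pi=1+H$ | sample mean | minimax ($H_0=H$) |
|---|---|---|
| 1.25 | 0.200 | 0.250 |
| 1.40 | 0.286 | 0.400 |
| 1.60 | 0.375 | 0.500 |
| 1.95 | 0.487 | 0.500 |

The last row is the long memory example simulated by Stelzer et al. (2015). There the sample mean has almost the root-$N$ rate and a stable limit of index $1.95$, which is consistent with their nearly normal plots. The gain from the new estimator is largest near $\alpha_\pi=3/2$, where the exponent rises from $1/3$ to $1/2$.

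## 6 Conclusion

In the semiparametric supOU model driven by a subordinator, long memory does not slow down the estimation of $\sigma^2$, $\alpha_\pi$ and $B$. For $\mu$, the minimax exponent is $\min(\alpha_\pi-1,1/2)$ in all three observation schemes, and the sample mean misses it for every $\alpha_\pi\in(1,2)$.

The upper and lower bounds agree up to constants in cases A and B. Two gaps remain. For returns with $H_0>1/2$ they differ by a power of $\log N$. At $H_0=1/2$, Theorem 4.1 gives the lower bound $N^{-1/2}$, while Theorem 3.1 applied with a slightly smaller $H_0$ gives only $N^{-1/2+\varepsilon}$ for every $\varepsilon>0$.

The estimator was designed to determine the rate, and we make no claim about its constants or its behaviour in samples of moderate size. A computationally convenient version and a limit distribution are left for future work.
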